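# Single Linear Program Approximation for a Class of Random Linear Multiplicative Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Algorithms for linear multiplicative programs are commonly tested on instances with nonnegative variables and independent uniform costs. We ask how much is lost on such instances by solving one linear program, which minimizes the sum of the $p$ factors in place of their product. Throughout, $p$ is fixed and the feasible domain is independent of the costs. For every domain in $n$ nonnegative variables, the loss is a factor $O((\ln n)^{p-1})$ in probability, and this order is attained. For two standard random schemes with $m\ge n^{2/(p+2)+\delta}$ constraints, $\delta>0$, the factor tends to $1$. For a third, covering scheme, we find the asymptotic optimal value when $m\to\infty$, $\ln m=o(n)$ and $\ln\ln n/\ln m\to\beta$. The factor tends to $1$ if $\beta=0$, to an explicit larger constant if $0<\beta<p/(p-1)$, and to infinity otherwise. Finally, on this scheme with $m$ growing like a power of $n$, rectangular output-space branch-and-bound with convex relaxations and objective-based reduction needs $\Omega((\ln n)^{p-1})$ nodes with high probability, even to prove optimality within a factor of two.

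**Keywords:** global optimization; linear multiplicative programming; random test problems; output-space; large deviations

## 1. Introduction

This paper concerns the linear multiplicative program

$$
(LMP):\qquad f^*=\min_{x\in X} f(x),\qquad f(x)=\prod_{j=1}^p y_j(x),\qquad y_j(x)=c_j^Tx+d .
$$

Here $p\ge2$ is fixed, $d\ge0$, and the entries of $C=(c_{ji})\in\mathbb R^{p\times n}$ are independent and uniform on $[0,1]$. The domain $X\subseteq\mathbb R^n_+$ is a nonempty polyhedron, deterministic or independent of $C$, with $0\notin X$ if $d=0$. Almost surely $C>0$, so the minimum is positive and attained even if $X$ is unbounded.

For general data, linear multiplicative programming is NP-hard [2], and global algorithms are compared mainly by experiment. Zhang, Gao, Liu and Huang [1] relax the product through a chain of bilinear terms, branch on the $p$ factors, and reduce rectangles using the incumbent value. They test the method on three random schemes taken from [3,4]. All three have the form above, and they find the method most effective when $p\ll n$. This leads to a question about the test problems themselves. Let

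$$
\hat x\in\arg\min_{x\in X}\ \sum_{j=1}^p y_j(x).
$$

*How far is $f(\hat x)$ from $f^*$, and what is left for branch-and-bound to do?*

Earlier work falls into three groups. The first uses many linear programs. It includes the outer approximation method of [5], the heuristic of [8], and approximation schemes for fixed $p$ [6,7], whose number of subproblems depends on the accuracy and on the range of the factors. Kelner and Nikolova [9] give a smoothed polynomial bound for low-rank quasi-concave minimization. The second group studies particular combinatorial structures with several random costs. Closest to our subject, Frieze, Pegden, Sorkin and Tkocz [10] show for paths, matchings and tours that the optimum under cost budgets is governed, up to constant factors, by the product of the budgets. Sharp asymptotics for spanning trees with one budget appear in [11]. The third group determines the value of random linear programs with one objective and centered constraint coefficients [12,13]. We know of no earlier guarantee for $\hat x$ over arbitrary domains, and no analysis of the three schemes.

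Our results are as follows.

(a) For every $X$, the ratio $f(\hat x)/f^*$ is $O((\ln n)^{p-1})$ in probability, and the simplex attains this order (Theorem 2).

(b) The ratio tends to $1$ if all feasible points are sufficiently spread over the coordinates (Theorem 3). This covers the first two schemes of [1] for $m\ge n^{2/(p+2)+\delta}$, with error $O(n^{-1/2}(\ln n)^{5/2})$ when $m$ is proportional to $n$ (Theorem 4).

(c) For the third scheme, with $m\to\infty$, $\ln m=o(n)$ and $\ln\ln n/\ln m\to\beta$, we obtain the limits of $nf^*/\ln m$ and $nf(\hat x)/\ln m$. They agree exactly when $\beta=0$ (Theorem 5).

(d) If moreover $\beta=0$ and $\ln m\le n^{1/3}$, the smallest rectangular certificate of a factor-two bound has $\Theta((\ln n)^{p-1})$ boxes with high probability (Theorem 6).

Section 2 reduces the question to the lower tail of one linear program. Section 3 bounds the approximation ratio, Section 4 treats the three schemes, and Section 5 concludes.

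## 2. Single Linear Program Method for (LMP)

We write $\mathbf 1$ for the all-ones vector and $\bar z$ for the mean of the coordinates of $z$. "W.h.p." means with probability tending to $1$. Implied constants may depend on $p$ and on parameters declared fixed.

We use the standard Chernoff bounds. Let $Y$ be a sum of independent variables in $[0,M]$ and let $0<\eta<1$. If $\mathbb EY\le\mu$, then $\mathbb P(Y\ge(1+\eta)\mu)\le e^{-\eta^2\mu/(3M)}$. If $\mathbb EY\ge\mu$, then $\mathbb P(Y\le(1-\eta)\mu)\le e^{-\eta^2\mu/(2M)}$. A binomial variable with mean at most $\mu$ is at least $a\ge\mu$ with probability at most $(e\mu/a)^a$.

### 2.1. Reformulation of (LMP) in the Weight Space

Let $\Lambda=\{\lambda\in\mathbb R^p:\lambda>0,\ \prod_j\lambda_j=1\}$, and define

$$
s_i(\lambda)=\frac1p\sum_{j=1}^p\lambda_jc_{ji},\qquad
V(\lambda)=\min_{x\in X}\frac1p\sum_{j=1}^p\lambda_jy_j(x)=\min_{x\in X}s(\lambda)^Tx+d\bar\lambda .
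$$

Put $V=V(\mathbf 1)$ and $g^*=(f^*)^{1/p}$. The arithmetic-geometric mean inequality gives

$$
\inf_{\lambda\in\Lambda}\frac1p\sum_j\lambda_jz_j=\Big(\prod_jz_j\Big)^{1/p}\qquad(z\ge0). \tag{1}
$$

This yields the reformulation of Kuno, Yajima and Konno [5], together with a bound on $f(\hat x)$:

$$
g^*=\min_{\lambda\in\Lambda}V(\lambda),\qquad f(\hat x)\le V^p. \tag{2}
$$

As in approximation schemes such as [6,7], a geometric grid suffices.

**Lemma 1.** *For $\tau\in(0,1)$ and $h>0$, there is a deterministic set $\mathcal N\subset\Lambda$ with $|\mathcal N|\le(2+2h^{-1}\ln(1/\tau))^{p-1}$ and the following property. If all $c_{ji}\ge\tau$, then for each $x\in X$ some $\lambda\in\mathcal N$ satisfies*

$$
e^{-ph}\le\frac{\lambda_jy_j(x)}{f(x)^{1/p}}\le e^h,\qquad j=1,\dots,p .
$$

**Proof of Lemma 1.** Every $y_j(x)$ lies between $\tau(\|x\|_1+d)$ and $\|x\|_1+d$. Hence $\lambda^*_j=f(x)^{1/p}/y_j(x)$ lies in $[\tau,1/\tau]$. For $j<p$, obtain $\ln\lambda_j$ by rounding $\ln\lambda_j^*$ up to a multiple of $h$, and determine $\lambda_p$ from $\prod_j\lambda_j=1$. Then $1\le\lambda_j/\lambda_j^*\le e^h$ for $j<p$, and $e^{-ph}\le\lambda_p/\lambda_p^*\le1$. Each rounded coordinate has at most $2+2h^{-1}\ln(1/\tau)$ possible values. □

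### 2.2. Comparison of Weights

Yu [14, Corollary 1 and (1.4)] proves that, for independent uniform variables $U_j$ on $[0,1]$ and $\lambda\in\Lambda$,

$$
\mathbb P\Big(\sum_j\lambda_jU_j\le t\Big)\le\mathbb P\Big(\sum_jU_j\le t\Big)\qquad\text{for all }t. \tag{3}
$$

It follows that equal weights are stochastically best, whatever the domain.

**Lemma 2.** *For all $\lambda\in\Lambda$ and $v>0$, we have $\mathbb P(V(\lambda)<v)\le\mathbb P(V<v)$.*

**Proof of Lemma 2.** Condition on $X$. The columns of $C$ are independent, so by (3) the laws of $s(\lambda)$ and $s(\mathbf 1)$ can be coupled with $s(\lambda)\ge s(\mathbf 1)$ coordinatewise. Since $X\subseteq\mathbb R^n_+$ and $\bar\lambda\ge1$, the optimal values are ordered in the same way. □

**Theorem 1.** *For all $v,h>0$ and $\tau\in(0,1)$,*

$$
\mathbb P(g^*<e^{-h}v)\le np\tau+\Big(2+\frac{2\ln(1/\tau)}h\Big)^{p-1}\mathbb P(V<v).
$$

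**Proof of Theorem 1.** With probability at least $1-np\tau$, all $c_{ji}\ge\tau$. In that case Lemma 1, applied to an optimal point, gives $\lambda\in\mathcal N$ with $V(\lambda)\le e^hg^*$. Now take a union bound over $\mathcal N$ and apply Lemma 2. □

## 3. Analysis of the Approximation Ratio

In this section we condition on $X$, and write $s=s(\mathbf 1)$ and $W(z)=\min_{x\in X}z^Tx+d$ for $z>0$.

### 3.1. Arbitrary Feasible Domains

**Theorem 2.** *Fix $\delta\in(0,1)$.*

*(a) There is $K=K(p,\delta)$ such that, for all $n\ge2$ and all $X,d$ as in (LMP),*

$$
\mathbb P\big(f(\hat x)\le K(\ln n)^{p-1}f^*\big)\ge1-\delta .
$$

*(b) There is $K'=K'(p,\delta)>0$ such that, for $X=\{x\ge0:\mathbf 1^Tx=1\}$, $d=0$ and all large $n$,*

$$
\mathbb P\big(f(\hat x)\ge K'(\ln n)^{p-1}f^*\big)\ge1-\delta .
$$

**Proof of Theorem 2.** (a) The function $W$ is nondecreasing, and $W(tz)\ge tW(z)$ for $0<t\le1$. Let $M_i=\max_jc_{ji}$. Since $M/p\le s\le M$, we have $W(M)/p\le V\le W(M)$.

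Take $N$ independent copies of $M$, and let $M'$ be their coordinatewise minimum. Then $\mathbb P(M'_i\ge t)=(1-t^p)^N\ge1-Nt^p$ for $t\in[0,1]$, so $M'$ stochastically dominates $N^{-1/p}M$. Consequently, for $v>0$,

$$
\mathbb P\big(W(M)\ge N^{-1/p}v\big)^N\ge\mathbb P\big(W(M')\ge N^{-1/p}v\big)\ge\mathbb P\big(W(M)\ge v\big).
$$

This is a closure property of the type studied by Block and Savits [15].

Choose $v_+$ with $\mathbb P(W(M)\ge v_+)\ge\delta/3\ge\mathbb P(W(M)>v_+)$. Then

$$
\mathbb P\big(V<N^{-1/p}v_+/p\big)\le1-(\delta/3)^{1/N}\le\frac{\ln(3/\delta)}N .
$$

Apply Theorem 1 with $h=1$, $\tau=\delta/(3np)$ and

$$
N=\Big\lceil\frac3\delta\ln\frac3\delta\,\Big(2+2\ln\frac{3np}\delta\Big)^{p-1}\Big\rceil .
$$

With probability at least $1-\delta$, we obtain $f(\hat x)\le v_+^p\le(ep)^pNf^*$.

(b) Let $K\ge1$ be a constant. The variable $-\ln\prod_jc_{ji}$ has a gamma distribution, so

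$$
\mathbb P\Big(\prod_jc_{ji}\le t\Big)\ge\frac{t\,(\ln(1/t))^{p-1}}{(p-1)!}\qquad(0<t<1).
$$

For large $n$, it follows that $f^*\le K/(n(\ln n)^{p-1})$, except with probability at most $e^{-K/(p-1)!}$.

Almost surely, $\hat x$ is the unit vector of the column with the least sum. That sum is at most $Kn^{-1/p}$, except with probability at most $e^{-K^p/p!}$. The expected number of columns with all entries at most $Kn^{-1/p}$ and some entry at most $K^{-p}n^{-1/p}$ is at most $p/K$. Outside these exceptional events, $f(\hat x)\ge K^{-p^2}/n$. Choose $K$ so large that the three probabilities sum to at most $\delta$. □

### 3.2. Spread Feasible Domains

Call $X$ *$k$-spread* if $\|x\|_2\le\|x\|_1/\sqrt k$ for all $x\in X$.

**Theorem 3.** *Let $X$ be $k$-spread, with $n^{2/(p+2)}\le k\le n$, and put $\rho=k^{-1/2}(n/k)^{1/p}$. With probability $1-O(1/n)$,*

$$
\big(f(\hat x)/f^*\big)^{1/p}\le1+O\big(\rho\sqrt{\ln n}\big).
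$$

**Proof of Theorem 3.** Let $\sigma=e^{-1}(k/(8en))^{1/p}$, so that $\mathbb P(s_i\le\sigma)\le(p\sigma)^p/p!\le k/(8en)$. Let $\mathcal G$ be the set of positive matrices for which fewer than $k/4$ indices have $s_i\le\sigma$. Then $\mathbb P(\mathcal G)\ge1-2^{-k/4}$.

For $C\in\mathcal G$ and $x\in X$, these indices carry total weight at most $\frac12\sqrt k\|x\|_2\le\frac12\|x\|_1$. Hence

$$
s^Tx\ge\tfrac12\sigma\|x\|_1\ge\|x\|_2/\omega,\qquad\omega=\frac2{\sigma\sqrt k}=O(\rho).
$$

Write $V_C$ for the value of $V$ at the matrix $C$. Using the minimizer for $C\in\mathcal G$ as a feasible point for any other matrix $C'$ gives

$$
V_{C'}\le(1+\omega\|C'-C\|_F)\,V_C. \tag{4}
$$

Two sets at Euclidean distance at least $t$ have standard Gaussian measures with product at most $e^{-t^2/4}$ [16]. The normal distribution function is $(2\pi)^{-1/2}$-Lipschitz. Therefore two subsets of the unit cube at distance at least $t$ have volumes with product at most $e^{-t^2}$.

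Choose $v_+$ with $\mathbb P(V\ge v_+)\ge1/n\ge\mathbb P(V>v_+)$, and put $t=\sqrt{(p+2)\ln n}$. By (4), the sets $\{V\ge v_+\}$ and $\mathcal G\cap\{V<v_+/(1+\omega t)\}$ are at distance at least $t$. Thus

$$
\mathbb P\big(V<v_+/(1+\omega t)\big)\le2^{-k/4}+ne^{-t^2}=O(n^{-p-1}).
$$

Apply Theorem 1 with $h=1/n$ and $\tau=1/(pn^2)$, for which the grid has $O(n^p)$ points. With probability $1-O(1/n)$,

$$
f(\hat x)^{1/p}\le v_+\le e^{1/n}(1+\omega t)g^*.
$$

Since $\rho\ge n^{-1/2}$, the claim follows. □

## 4. Analysis of the Random Test Problems

The schemes of [1, Section 4.2] use a matrix $A\in\mathbb R^{m\times n}$ with rows $a_r^T$. All the primitive random data are independent.

| Scheme | Domain | $d$ | Constraint data |
|---|---|---|---|
| (LMP1) | $Ax\le b,\ 0\le x\le\mathbf 1$ | $0$ | $A_{ri}$ uniform on $[-1,1]$; $b_r=a_r^T\mathbf 1+2\pi_r$ with $\pi_r$ uniform on $[0,1]$ |
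| (LMP2) | $Ax\le b,\ x\ge0$ | $1$ | as in (LMP1) |
| (LMP3) | $Ax\ge b,\ x\ge0$ | $0$ | $A_{ri}$ and $b_r$ uniform on $[0,1]$ |

For the first two schemes, the cost distribution is not written out in [1], and we take it to be uniform on $[0,1]$. We allow any fixed $p$ in (LMP2), where [1] has $p=2$. In (LMP3), the data of [1] lie in $[0,100]$, which only multiplies $f$ by $100^p$.

### 4.1. Random Problems (LMP1) and (LMP2)

Both domains contain $\mathbf 1$ and lie in $X_0=\{x\ge0:Ax\le b\}$. The next proof follows the pattern of the small-ball method [17].

**Lemma 3.** *Let $(\ln n)^3\le m\le n$. W.h.p., $0\notin X_0$ and $X_0$ is $k$-spread with $k=m/(11\ln n)^2$.*

**Proof of Lemma 3.** Let $F(z)=\frac1m\sum_r\max\{a_r^Tz,0\}$. The variable $\xi=a_r^Tz$ is symmetric, with $\mathbb E\xi^2=\|z\|_2^2/3$ and $\mathbb E\xi^4\le3(\mathbb E\xi^2)^2$. Hölder's inequality gives $\mathbb E|\xi|\ge\|z\|_2/3$, so $\mathbb EF(z)\ge\|z\|_2/6$.

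Let $T$ be the convex hull of $0$, the $n$ coordinate unit vectors, and $-\mathbf 1/\sqrt n$. Put $Z=\sup_{z\in T}(\mathbb EF(z)-F(z))\ge0$. With independent random signs $\epsilon_r$, the symmetrization and contraction inequalities [18, Chapter 11] give

$$
\mathbb EZ\le2\,\mathbb E\sup_{z\in T}\frac1m\sum_r\epsilon_ra_r^Tz\le2\sqrt{\frac{2\ln(n+2)}m}.
$$

The last step holds because the supremum is attained at one of $n+2$ points, each giving a centered sub-Gaussian variable with variance proxy $1/m$. By Markov's inequality, w.h.p. $Z\le\zeta:=(\ln n)/\sqrt m$. Note that $n^{-1/2}\le\zeta\to0$.

For $x\in X_0$ we have $F(x-\mathbf 1)\le2$ and $(x-\mathbf 1)/(\|x\|_1+\sqrt n)\in T$. By positive homogeneity, for large $n$,

$$
\|x-\mathbf 1\|_2\le12+6\zeta(\|x\|_1+\sqrt n)\le\tfrac14\sqrt n+6\zeta\|x\|_1. \tag{5}
$$

This excludes $x=0$. If $\|x\|_1\le n/4$, then $\|x-\mathbf 1\|_2^2\ge\|x\|_2^2+n/2$, so $\|x-\mathbf 1\|_2\ge\|x\|_2/\sqrt2+\sqrt n/2$. Now (5) gives $\|x\|_2\le6\sqrt2\,\zeta\|x\|_1$. If $\|x\|_1>n/4$, then (5) gives

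$$
\|x\|_2\le\tfrac54\sqrt n+6\zeta\|x\|_1\le11\zeta\|x\|_1 .
$$

In both cases, $\|x\|_2\le11\zeta\|x\|_1$. □

**Theorem 4.** *Fix $\delta>0$, and suppose that $m'=\min\{m,n\}\ge n^{2/(p+2)+\delta}$. For both (LMP1) and (LMP2), w.h.p.,*

$$
\frac{f(\hat x)}{f^*}\le1+O\Big(\frac{(\ln n)^{5/2}}{\sqrt{m'}}\Big(\frac n{m'}\Big)^{1/p}\Big)=1+o(1).
$$

**Proof of Theorem 4.** Apply Lemma 3 to the first $m'$ constraints. A subset of a $k$-spread set is $k$-spread, so Theorem 3 applies with $k=m'/(11\ln n)^2$. The resulting power of $\ln n$ is $3/2+2/p\le5/2$. □

### 4.2. Random Problem (LMP3)

Here the optimal value can be determined. For $U$ uniform on $[0,1]$, define

$$
\psi(u)=-\ln\mathbb Ee^{-uU}=\ln\frac u{1-e^{-u}},\qquad I(\gamma)=\sup_{u\ge0}\{\psi(u)-\gamma u\}\quad(\gamma>0).
$$

The derivative $\psi'$ decreases strictly from $1/2$ to $0$. Thus $I$ is continuous, positive on $(0,1/2)$, and zero on $[1/2,\infty)$. Its maximizer $u(\gamma)$ solves $\psi'(u)=\gamma$ for $\gamma\le1/2$, and is zero otherwise. Since $\ln u\le\psi(u)\le\ln(1+u)$, we have

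$$
\ln(1/\gamma)-1\le I(\gamma)\le\ln(1/\gamma)\qquad(0<\gamma\le1).
$$

Hence, for $t\ge0$, the function

$$
G(t)=\int_0^{1/2}\big(e^{tI(\gamma)}-1\big)\gamma^{p-1}\,d\gamma
$$

is finite exactly when $t<p$. Put $J=G'(0)=\int_0^{1/2}I(\gamma)\gamma^{p-1}d\gamma$, and for $\beta\in[0,\infty]$ define

$$
\nu(\beta)=\sup_{0<t<p}\frac{\max\{t-(p-1)\beta,0\}}{G(t)},\qquad\kappa(\beta)=\frac{(p-1)!}{p^p}\,\nu(\beta).
$$

Since $G(t)\ge tJ$, we have $\nu(0)=1/J$. For the same reason, $0<\nu(\beta)<\nu(0)$ when $0<\beta<p/(p-1)$. For larger $\beta$, including $\beta=p/(p-1)$, we have $\nu(\beta)=0$. Integration by parts, using $I'(\gamma)=-u(\gamma)$, gives

$$
\kappa(0)=\frac{(p+1)!}{p^p}\left(\int_0^\infty\Big(\frac1u-\frac1{e^u-1}\Big)^{p+1}du\right)^{-1}.
$$

**Theorem 5.** *In (LMP3), let $m,n\to\infty$ with $\ln m=o(n)$ and $\ln\ln n/\ln m\to\beta\in[0,\infty]$. Then, in probability,*

$$
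\frac{n\,f(\hat x)}{\ln m}\to\kappa(0),\qquad\frac{n\,f^*}{\ln m}\to\kappa(\beta).
$$

*In particular, $f(\hat x)/f^*$ tends to $1$ if $\beta=0$, to $\kappa(0)/\kappa(\beta)\in(1,\infty)$ if $0<\beta<p/(p-1)$, and to infinity otherwise.*

The proof needs two lemmas. Write $L=\ln m$ and $R(s,v)=\sum_iI(s_i/v)$, and recall that $W(s)=\min_{x\in X}s^Tx$.

Lemma 4 adapts the idea of Dyer, Füredi and McDiarmid [19] that the convex hull of random points is described by a level set of the Cramér transform. Its second part constructs a dual solution by truncated importance sampling, in the spirit of [20].

**Lemma 4.** *Let $s>0$ and $v>0$ be deterministic, and let $0<\eta<1/2$.*

*(a) If $R(s,v)\ge(1+\eta)L>0$, then $\mathbb P(W(s)>v)\le m^{-\eta}$.*

*(b) If $R(s,v)\le(1-\eta)L$ and at most $L^{3/2}$ indices have $s_i\le v$, then, for $m\ge m_0(\eta)$,*

$$
\mathbb P\big(W(s)<(1-\eta)^4v\big)\le\exp(-m^{\eta/4}).
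$$

**Proof of Lemma 4.** (a) Put $u_i=u(s_i/v)$, $\theta=s^Tu/v>0$ and $x=u/\theta$. Then $s^Tx=v$, and for each row,

$$
\mathbb P(a_r^Tx<1)\le e^{\theta}\,\mathbb Ee^{-a_r^Tu}=e^{-R(s,v)}\le m^{-1-\eta}.
$$

Since $b\le\mathbf 1$, the point $x$ is feasible with probability at least $1-m^{-\eta}$.

(b) Let $S=\{i:s_i\le v\}$. For $i\in S$, put $\gamma_i=\min\{s_i/v,1/2\}$ and $u_i=u(\gamma_i)$. Define

$$
\ell(z)=\sum_{i\in S}\big(\psi(u_i)-u_iz_i\big),
$$

and let $Q$ be the probability measure with density $e^{\ell}$ on $[0,1]^n$.

Under $Q$, the coordinates are independent, $z_i$ has mean $\gamma_i$ for $i\in S$, and $\ell$ has mean $R(s,v)$. Each $u_iz_i$ is either zero or a standard exponential variable conditioned to be at most $u_i$. Its second moment is therefore at most $2$, and $\operatorname{Var}_Q\ell\le2L^{3/2}$. Let

$$
E=\{z:\ \ell(z)\le(1-\eta/2)L,\ \ z_i\le L^2\gamma_i\text{ for all }i\in S\}.
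$$

The Chebyshev and Markov inequalities give $1-Q(E)\le(8\eta^{-2}+1)L^{-1/2}\le\eta$ for large $m$.

Give row $r$ the weight $w_r=e^{\ell(a_r)}$ if $a_r\in E$ and $b_r\ge1-\eta$, and $w_r=0$ otherwise. For $i\in S$,

$$
\mathbb Ew_r=\eta Q(E)\ge\eta(1-\eta),\qquad\mathbb E\big(w_rA_{ri}/\gamma_i\big)\le\eta .
$$

Both $w_r$ and $w_rA_{ri}/\gamma_i$ lie in $[0,L^2m^{1-\eta/2}]$, and the rows are independent. By the Chernoff bounds,

$$
\sum_rw_r\ge(1-\eta)^2\eta m,\qquad\sum_rw_rA_{ri}\le(1+\eta)\eta m\gamma_i\quad(i\in S),
$$

except with probability at most

$$
(L^{3/2}+1)\exp\big(-\eta^3m^{\eta/2}/(4L^2)\big)\le\exp(-m^{\eta/4}).
$$

Suppose that these inequalities hold, and normalize the weights to sum to one. Then $\sum_rw_rA_{ri}\le(1-\eta)^{-3}s_i/v$ for $i\in S$. The same bound holds for $i\notin S$, since there $A_{ri}\le1<s_i/v$. Hence every $x\in X$ satisfies

$$
1-\eta\le\sum_rw_rb_r\le\sum_rw_ra_r^Tx\le(1-\eta)^{-3}s^Tx/v .
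$$

This proves (b). □

For $\nu>0$, define $v(\nu)>0$ by

$$
v(\nu)^p=\frac{(p-1)!\,\nu L}{p^p\,n}.
$$

Under the assumptions of Theorem 5, $v(\nu)\to0$.

**Lemma 5.** *Under the assumptions of Theorem 5, fix $\nu>0$ and put $v=v(\nu)$.*

*(a) If $\nu>1/J$, then $\mathbb P(V(\lambda)>v)\to0$, uniformly over $\lambda\in\Lambda$ with $\min_j\lambda_j\ge pv$.*

*(b) Let $B\ge0$ and $t\in(0,p)$ satisfy $t-\nu G(t)>B$. For every sufficiently small fixed $\eta>0$ and all large $n$,*

$$
\mathbb P\big(V<(1-\eta)^4v\big)\le m^{-B-\eta}.
$$

**Proof of Lemma 5.** If $\min_j\lambda_j\ge pv$ and $0\le\gamma\le1$, the simplex $\{c\ge0:\lambda^Tc\le pv\gamma\}$ lies in $[0,1]^p$. Its volume is $(pv\gamma)^p/p!$. Therefore

$$
s_i(\lambda)/v\ \text{ has density }\ \frac{\nu L}n\gamma^{p-1}\ \text{ on }[0,1]. \tag{6}
$$

(a) By (6), $R(s(\lambda),v)$ has mean $\nu JL$ and variance $O(L)$. Apply Chebyshev's inequality, and then Lemma 4(a) conditionally on $C$.

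(b) Write $R=R(s(\mathbf 1),v)$. By (6),

$$
\mathbb Ee^{tR}=\big(1+\nu LG(t)/n\big)^n\le m^{\nu G(t)}.
$$

For small $\eta$, this gives $\mathbb P(R>(1-\eta)L)\le m^{-B-2\eta}$. The number of indices with $s_i(\mathbf 1)\le v$ is binomial with mean $\nu L/p$. It exceeds $L^{3/2}$ with probability at most $(e\nu/(p\sqrt L))^{L^{3/2}}$, which decays faster than every power of $m$. Lemma 4(b), applied conditionally on $C$, completes the proof. □

For fixed $q>1$, let $\Lambda_q$ consist of the $\lambda\in\Lambda$ whose coordinates are integer powers of $q$ and are at least $n^{-1/(2p)}$. The first $p-1$ exponents may be chosen freely between $0$ and $\ln n/(2p^2\ln q)$, so

$$
|\Lambda_q|=\Omega\big((\ln n)^{p-1}\big). \tag{7}
$$

**Proof of Theorem 5.** *Step 1. Lower bound on $f^*$.* There is nothing to prove if $\nu(\beta)=0$. Otherwise, fix $0<\nu<\nu(\beta)$ and put $B=(p-1)\beta$. Some $t\in(0,p)$ satisfies $t-\nu G(t)>B$.

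Use Theorem 1 with $h=\eta$ and $\tau=1/(pn^2)$. The grid has $O((\ln n)^{p-1})$ points, which is at most $m^{B+o(1)}$. Lemma 5(b) therefore shows that w.h.p.

$$
g^*\ge e^{-\eta}(1-\eta)^4v(\nu).
$$

Letting $\eta\downarrow0$ and $\nu\uparrow\nu(\beta)$ gives the required lower bound.

*Step 2. The value $f(\hat x)$.* Put $v_0=v(1/J)$, so that $v_0^p=\kappa(0)L/n$, and fix $\epsilon\in(0,1/2)$. By Lemma 5(a) and (2), w.h.p. $f(\hat x)^{1/p}\le V\le(1+\epsilon)v_0$. By Lemma 5(b) with $B=0$ and Lemma 2, w.h.p. $V(\lambda)\ge(1-\epsilon)v_0$ for each fixed $\lambda\in\Lambda$.

By (1), the compact set

$$
\Big\{z\ge0:\ \bar z\le2,\ \prod_jz_j\le(1-2\epsilon)^p\Big\}
$$

is covered by finitely many open half-spaces $\{z:\lambda^Tz/p<1-\epsilon\}$ with $\lambda\in\Lambda$. W.h.p. the vector $z=y(\hat x)/v_0$ has $\bar z\le2$ and lies in none of them. Thus $f(\hat x)>(1-2\epsilon)^pv_0^p$ w.h.p. This proves the first limit. Since $f^*\le f(\hat x)$, it also proves the second limit when $\beta=0$.

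*Step 3. Upper bound on $f^*$ when $\beta>0$.* Now $L=O(\ln\ln n)$. Put $B=\min\{(p-1)\beta,p\}$, and fix $\nu>\nu'>\nu(\beta)$. Then $t-\nu'G(t)<B$ for all $t\ge0$. For $0<\delta<1/2$, define

$$
D_\delta=\{z\in\mathbb R^p:\min_jz_j>\delta,\ \bar z<1/2\},\qquad
G_\delta(t)=\frac{(p-1)!}{p^p}\int_{D_\delta}\big(e^{tI(\bar z)}-1\big)\,dz .
$$

Each $G_\delta$ is finite and continuous, and grows superlinearly as $t\to\infty$. Also, $G_\delta(t)\uparrow G(t)$ as $\delta\downarrow0$ for $t\ge0$. The sets $\{t\ge0:(1+\delta)t-\nu'G_\delta(t)\ge B\}$ are therefore compact and nested, with empty intersection. We may thus fix $\delta$ such that

$$
B':=\max_{t\ge0}\{(1+\delta)t-\nu'G_\delta(t)\}<B. \tag{8}
$$

Let $v=v(\nu)$ and $q=p/(2\delta)$. For $\lambda\in\Lambda_q$, put

$$
D(\lambda)=\{c\in\mathbb R^p:(\lambda_jc_j/v)_{j\le p}\in D_\delta\}.
$$

Every point of $D(\lambda)$ satisfies $\delta v/\lambda_j<c_j<q\delta v/\lambda_j$ for all $j$. These regions are therefore pairwise disjoint. They lie in $[0,1]^p$ for large $n$, because $v=o(n^{-1/(2p)})$.

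Extend the columns of $C$ to an infinite independent sequence. Let $n'$ be an independent Poisson variable with mean $n\nu'/\nu$, so that $n'\le n$ w.h.p. Let $R_\lambda$ be the sum of $I(s_i(\lambda)/v)$ over those $i\le n'$ whose column lies in $D(\lambda)$. The $R_\lambda$ are independent compound Poisson variables with

$$
\ln\mathbb Ee^{tR_\lambda}=L\,\nu'G_\delta(t).
$$

Each has the law of a fixed compound Poisson process at time $L$. The rate function of this process is continuous on $(0,\infty)$, so Cramér's theorem [21, Theorem 2.2.3] and (8) give

$$
\mathbb P\big(R_\lambda\ge(1+\delta)L\big)\ge m^{-B'-o(1)}.
$$

By (7), $|\Lambda_q|\ge m^{B-o(1)}$. Since $B'<B$, w.h.p. some $\lambda\in\Lambda_q$ satisfies

$$
R(s(\lambda),v)\ge R_\lambda\ge(1+\delta)L .
$$

This $\lambda$ can be chosen without looking at $(A,b)$. Lemma 4(a) then gives $g^*\le V(\lambda)\le v$ w.h.p. Letting $\nu\downarrow\nu(\beta)$ finishes the proof. □

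**Remark 1.** For $0<\beta<\infty$, we have $m=(\ln n)^{1/\beta+o(1)}$. Thus the single linear program stops being asymptotically optimal when the number of constraints is polylogarithmic in $n$. If $m$ is proportional to $n$, then $\beta=0$.

### 4.3. Number of Branch-and-Bound Nodes for (LMP3)

Let $\mathcal Y=\{y(x):x\in X\}$ and $\phi(y)=\prod_jy_j$. A *rectangular certificate* is a finite family of boxes

$$
H=\prod_j[\underline y_j,\overline y_j],\qquad0\le\underline y_j\le\overline y_j\le\infty,
$$

that covers $\mathcal Y$ and has the following property. For each box $H$, the set

$$
\operatorname{conv}\{(y,\phi(y)):y\in H,\ \phi(y)\le f^*\} \tag{9}
$$

contains no point $(y,z)$ with $y\in\mathcal Y$ and $z<f^*/2$.

Consider an algorithm that starts from a box containing $\mathcal Y$ and branches on the factors. Suppose that its reduction steps remove only points whose product exceeds the incumbent value. Suppose also that it bounds a node by combining $y\in\mathcal Y$ with a convex relaxation of the product that is valid for all remaining points of the box. This describes the method of [1].

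Assign to each leaf the box cut out by the branchings above it, ignoring reductions. The relaxation at that leaf contains (9). If the algorithm stops with absolute tolerance at most $f^*/2$, these boxes form a rectangular certificate.

**Theorem 6.** *In (LMP3), let $n\to\infty$ with $\ln\ln n/\ln m\to0$ and $\ln m\le n^{1/3}$. W.h.p., the smallest rectangular certificate has $\Theta((\ln n)^{p-1})$ boxes.*

**Proof of Theorem 6.** For the upper bound, use Lemma 1 with $\tau=1/(pn^2)$ and $h=(\ln2)/p^2$. W.h.p. the boxes $\prod_j[e^{-ph}g^*/\lambda_j,\infty)$, $\lambda\in\mathcal N$, cover $\mathcal Y$. On each of them $\phi\ge f^*/2$.

For the lower bound, take $q=32$. For $\lambda\in\Lambda_q$, let $y^\lambda\in\mathcal Y$ attain $V(\lambda)$. Call $\lambda$ *good* if

$$
\phi(y^\lambda)\le2f^*\qquad\text{and}\qquad\tfrac12\le\lambda_jy_j^\lambda/g^*\le2\quad(j=1,\dots,p).
$$

Fix $\epsilon>0$. Since $v(\nu)=o(n^{-1/(2p)})$, Lemma 5(a) applies uniformly on $\Lambda_q$. Together with Theorem 5, it gives $V(\lambda)\le(1+\epsilon)g^*$ with probability $1-o(1)$, uniformly in $\lambda$. On this event, the numbers $\lambda_jy^\lambda_j/g^*$ have product at least $1$ and mean at most $1+\epsilon$. For small $\epsilon=\epsilon(p)$, compactness and the equality case of the arithmetic-geometric mean inequality force $\lambda$ to be good. By Markov's inequality, w.h.p. at least half of $\Lambda_q$ is good.

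If $\lambda$ and $\lambda'$ are good and $\lambda_j\ne\lambda'_j$, then

$$
y_j^\lambda\text{ and }y_j^{\lambda'}\text{ differ by a factor of at least }8. \tag{10}
$$

Let $H$ belong to a certificate, and let $y=y^\lambda\in H$ with $\lambda$ good. Call coordinate $j$ *inner* if $8\underline y_j\le y_j\le\overline y_j/2$.

Suppose that two coordinates are inner. Multiply them by $(1/8,15/8)$, and separately by $(15/8,1/8)$. This gives two points of $H$ with midpoint $y$, each with product $\frac{15}{64}\phi(y)<f^*/2$. The set (9) then contains a forbidden point. Hence at most one coordinate is inner.

Among the good $\lambda$ with $y^\lambda\in H$, (10) shows that $y_j^\lambda<8\underline y_j$ holds for at most one value of $\lambda_j$. The same is true of $y_j^\lambda>\overline y_j/2$. Any $p-1$ coordinates of $\lambda$ determine the last one. Thus $H$ contains $y^\lambda$ for at most $p2^{p-1}$ good weights, and (7) completes the proof. □

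**Remark 2.** The order $(\ln n)^{p-1}$ is familiar from the expected number of Pareto-minimal points among $n$ independent uniform points [22]. Here it arises from (6): near zero, all the weights in $\Lambda_q$ induce the same cost distribution, so widely separated outputs are almost equally good.

## 5. Conclusions

For fixed $p$, nonnegative variables and independent uniform costs, minimizing the sum of the factors loses a factor $O((\ln n)^{p-1})$ in probability on every domain. When $m$ is proportional to $n$, it is asymptotically optimal on all three test schemes of [1]. For the covering scheme, we determined the asymptotic optimal value and the range of $m$ in which one linear program suffices. In the proportional regime, rectangular certificates for that scheme nevertheless need $\Theta((\ln n)^{p-1})$ boxes. Large instances of these schemes therefore test the proof of optimality and the final refinement of a solution, since a nearly optimal point is available without branching.

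These statements are asymptotic, and no numerical experiments are reported. In particular, we do not claim that $\hat x$ meets the tolerance $10^{-6}$ at the sizes used in [1]. The cases of growing $p$, and of (LMP1) and (LMP2) with fewer constraints than Theorem 4 requires, remain open.
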